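# The Price of Anarchy for Network Formation against a General Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kliemann's adversary model, $n$ players buy links at cost $\alpha>0$ each. An adversary then destroys one link, drawn from a distribution that may depend on the network, and each player pays the expected number of players she can no longer reach. For unilateral link formation the price of anarchy is known to be $O(1)$ for two adversaries, the *simple-minded* and the *smart* one. The case of a general adversary was left open.

We settle this case for unilateral link formation. For every adversary and $\alpha\ge 3/n$, the price of anarchy is at most $1+\sqrt{3n/\alpha}$. A single adversary, which on each network merely mixes the two known ones, attains $(1-o(1))\sqrt{3n/\alpha}$ whenever $n/\alpha\to\infty$ and $n\alpha\to\infty$. If in addition $\alpha>1$, a non-anonymous adversary makes even the price of stability that large. For $n\ge4$, pure equilibria exist for all adversaries if and only if $\alpha\le1$ or $\alpha\ge n-1$. If $k$ links are destroyed, where $2\le k=o(\min\{n\alpha,n/\alpha\})$, the worst price of anarchy is $\Theta(\sqrt{kn/\alpha})$.

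## 1 Network Formation

In a network formation game, the vertices of a graph are players who decide which links to pay for. A player weighs her *building cost* against an *indirect cost* that depends on the resulting network. The *price of anarchy* compares the total cost of the worst equilibrium with that of an optimum, and the *price of stability* does the same for the best equilibrium.

In the adversary model [Kli11, Kli12], indirect cost measures vulnerability. An adversary destroys one link, and a player is charged for each player she loses contact with. Kliemann analyzed two adversaries that he chose as opposite extremes. The simple-minded one picks a uniformly random link, and the smart one picks a link of maximum damage. With unilateral link formation, both have a constant price of anarchy. One might therefore expect a constant bound for all adversaries, or at least for those between the two. We show that this is false, and we determine how much harm an adversary can do.

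**Our Contribution.** All results concern unilateral link formation and pure Nash equilibria.

For every adversary and $\alpha\ge3/n$, the price of anarchy is at most $1+\sqrt{3n/\alpha}$ (Theorem 6.1). The previous general bound was $O(1+n/\alpha)$, and it assumed that equilibria have $O(n)$ links [Kli12, Sec. 6].

Our main result is a lower bound with the same leading constant. The *irritable adversary* is smart on every network that contains a cycle. On a tree he is smart with probability $\frac18$ and simple-minded otherwise. This rule does not refer to $n$, to $\alpha$, or to the names of the players. Whenever
$$\sqrt{3n/\alpha}\;\ge\;300\,(1+1/\alpha),\tag{1}$$
its price of anarchy is at least $\sqrt{3n/\alpha}-96\,(1+1/\alpha)$ (Theorem 7.5). For fixed $\alpha$ and large $n$, it is thus the worst of all adversaries up to an additive constant. For all $n\ge9$ and $\alpha>0$, the worst price of anarchy over all adversaries is $\Theta(\min\{n,\,1+\sqrt{n/\alpha}\})$ (Corollary 7.6).

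Kliemann also proved that equilibria exist for every adversary if $\alpha\le1$ or $\alpha\ge n-1$. Assuming anonymity and $n\ge 9$, he proved existence for all $\alpha$ and a price of stability of $1+o(1)$. Anonymity cannot be dropped from either statement. One adversary has no equilibrium for any $n\ge4$ and $1<\alpha<n-1$ (Theorem 8.2). For $\alpha>1$ and under (1), another has a price of *stability* of at least $\sqrt{3n/\alpha}-96\,(1+1/\alpha)$ (Theorem 8.3).

Finally we let the adversary destroy $k$ links, where $2\le k=o(\min\{n\alpha,n/\alpha\})$. The worst price of anarchy then lies between $(2-o(1))\sqrt{(k-1)n/\alpha}$ and $(2+o(1))\sqrt{kn/\alpha}$ (Theorem 9.3).

**Open Problems.** For fixed $k\ge2$ we do not know the leading constant. It would also be interesting to characterize the one-link adversaries that have a constant price of anarchy.

## 2 Model Framework

We use the framework of [Kli12]. The players are $V=[n]=\{1,\dots,n\}$ with $n\ge3$. A strategy of player $v$ is a set $S_v\subseteq V\setminus\{v\}$. A strategy profile $S$ yields the simple graph $G(S)$, called the *final graph*, in which $\{v,w\}$ is an edge if $w\in S_v$ or $v\in S_w$. Individual and social cost are
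$$C_v(S):=|S_v|\,\alpha+I_v(G(S)),\qquad C(S):=\sum_{v\in V}C_v(S).$$
The indirect cost $I_v$ is defined in Section 3. It is $\infty$ on disconnected graphs.

A profile is a *Nash equilibrium* (NE) if no player can strictly lower her cost by a *deviation*, that is, an arbitrary change of her own strategy. The final graph of a NE is connected. Requesting an edge that the other endpoint already requests is useless, so we only consider profiles in which each edge has exactly one *owner*.

Let $\mathrm{OPT}$ be the minimum social cost. The price of anarchy and the price of stability are the maximum and the minimum of $C(S)/\mathrm{OPT}$ over all NE. Upper bounds on them refer to the cases in which a NE exists.

A graph $G$ on $V$ is *near* a graph $H$ on $V$ if some vertex is incident with all edges of the symmetric difference $E(G)\triangle E(H)$. Otherwise $G$ is *far* from $H$. A deviation from $S$ always produces a graph near $G(S)$. The building cost of the deviating player changes by $\alpha$ times the change in the number of edges.

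For a rooted tree $T$, we write $T_u$ for the subtree formed by $u$ and all its descendants, and $|T_u|$ for its number of vertices. We put $z^+:=\max\{z,0\}$. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 3 Adversary Model

An *adversary* assigns to each connected graph $G$ a probability measure $\Pr_G$ on its edges. The *relevance* $\mathrm{rel}(e,v)$ is the number of vertices that $v$ cannot reach in $G-e$. The indirect cost, also called *disconnection cost*, is
$$I_v(G):=\sum_{e\in E(G)}\mathrm{rel}(e,v)\,\Pr\nolimits_G(e).$$
For a bridge $e$, let $\nu(e)$ be the minimum size of a component of $G-e$. For other edges let $\nu(e):=0$. The *separation* of $e$ is $\sum_v\mathrm{rel}(e,v)=2\nu(e)(n-\nu(e))$. Put $\nu_{\max}(G):=\max_e\nu(e)$. The edges that attain this maximum are those of maximum separation, and they are called *critical*.

The *simple-minded* adversary picks an edge uniformly at random. An edge that separates $w$ from $v$ lies on every path between them. Hence, if $G$ has $m$ edges,
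$$I_v(G)\le\frac1m\sum_{w\in V}\mathrm{dist}(v,w),\quad\text{with equality if $G$ is a tree.}\tag{2}$$
The *smart* adversary picks a critical edge uniformly at random. Since $\mathrm{rel}(e,v)\ge\nu(e)$, he ensures
$$I_v(G)\ge\nu_{\max}(G)\quad\text{for all }v\in V.\tag{3}$$

The *mixed measure* on $G$ is $\frac18$ times the smart measure plus $\frac78$ times the simple-minded one. The *irritable adversary* uses the mixed measure on trees and the smart measure on all other graphs.

An adversary is *symmetric* if, within each graph, edges of equal separation have equal probability. Disconnection cost is *anonymous* if $I_v(G)=I_{\phi(v)}(G)$ for all automorphisms $\phi$ of $G$. Symmetry implies anonymity [Kli12, Sec. 3], and all three adversaries above are symmetric. We use the following known facts.

**3.1 Proposition** ([Kli12, Sec. 7]). *For every adversary the following holds.*

1. *$(n-1)\alpha\le\mathrm{OPT}\le n\alpha$. If $\alpha\le2(n-1)$, then the cycle is optimal and $\mathrm{OPT}=n\alpha$.*
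2. *If $\alpha\le1$, then the cycle is the final graph of a NE. If $\alpha\ge n-1$, then the star is.*
3. *If disconnection cost is anonymous and $n\ge9$, then a NE exists for every $\alpha$, and the price of stability is at most $1+\frac8{n-2}$.*

## 4 Related Work

The closest work is [Kli12], which extends [Kli11]. It bounds the unilateral price of anarchy by $10+o(1)$ for the simple-minded and by $8+o(1)$ for the smart adversary. Among its open problems are tight bounds for a general adversary and the destruction of several links. For bilateral link formation, the price of anarchy is $\Theta(n)$ for the smart adversary and constant $\alpha>2$ [Kli12], and $O(1)$ for the simple-minded one and $\alpha>\frac12$ [Kli13].

Kliemann, Shirazi Sheykhdarabadi, and Srivastav [KSS17] studied swap equilibria under link and vertex destruction. They remark that the word "adversary" is better suited to someone who wants to maximize cost in equilibrium. Our results determine what such an adversary can achieve for NE. Chauhan, Lenzner, Melnichenko, and Münn [CLMM16] combined the simple-minded adversary with distance cost. For independent link failures with heterogeneous probabilities, Haller, Kamphorst, and Sarangi [HKS07] showed that equilibria need not exist.

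Goyal, Jabbari, Kearns, Khanna, and Morgenstern [GJK+16] introduced a different model, with immunization and an attack that spreads from a vertex. Doubez, Lenzner, and Wunderlich [DLW25] showed that in this model a tailored attacker admits much worse equilibria than the attacker who maximizes damage. Theorem 7.5 shows the same qualitative effect for link destruction.

### Comparison of Our Techniques with Related Work

Several ingredients have precedents.

- Sustaining an outcome by punishing deviations is the idea of trigger strategies in repeated games [Fri71].
- Our upper bounds use a few vertices that meet every large part which a small cut can separate. This is the idea of Kleinberg's detection sets [Kle00].
- The constant $\sqrt3$ comes from averaging over a range of scales $[a,2a]$. This was suggested by the bound of de Bruijn and Erdős [BE49] on the smallest gap in a sequence of points on a circle.
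- An owner cannot shorten her distances by moving an edge that already ends at a median of the subtree behind it. This is familiar from asymmetric swap equilibria [MS12].

## 5 Protecting a Spanning Tree

A player can limit her loss against every adversary by putting all large subtrees of a spanning tree on cycles. We count the edges she needs.

Let $T$ be a rooted tree and $x>0$. A vertex $u$ is *$x$-minimal* if $|T_u|>x$ and $|T_c|\le x$ for each child $c$ of $u$. Let $J_T(x)$ be the number of $x$-minimal vertices.

**5.1 Proposition.** *Let $T$ be a tree on $V$ rooted at $v$, and let $x\ge1$. There is a set $W\subseteq V\setminus\{v\}$ with $|W|\le J_T(x)$ and the following property. In every graph on $V$ that contains $T$ and all edges $\{v,w\}$ with $w\in W$, each edge has relevance at most $x$ for $v$.*

*Proof.* Each $x$-minimal vertex $u\ne v$ has a child, since $|T_u|>1$. Put one child of each such $u$ into $W$. No vertex of $W$ is adjacent to $v$ in $T$.

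A bridge of the graph belongs to $T$. So it joins some $z\neq v$ to its parent and has relevance $|T_z|$ for $v$. If $|T_z|>x$, then $T_z$ contains an $x$-minimal vertex and hence some $w\in W$. Then $\{v,w\}$ is a second edge leaving $T_z$, a contradiction. ∎

Clearly $J_T(x)\le|T|/x$, and this can be nearly tight for a single $x$. The next lemma shows that it cannot be nearly tight on a whole range.

**5.2 Lemma.** *For every rooted tree $T$ and every $a>0$ we have $\int_a^{2a}J_T(x)\,dx\le|T|/2$.*

*Proof.* For $M\ge0$ define
$$\psi(M):=\min\{(M-a)^+,a\},\qquad\varphi(M):=\psi(M)+\tfrac12(M-2a)^+.$$
Then $\psi(M)$ is the length of $\{x\in[a,2a]:x<M\}$. The function $\varphi$ equals $0$ on $[0,a]$, equals $M-a$ on $[a,2a]$, and equals $M/2$ beyond. In particular $\varphi(M)\le M/2$. We show by induction that the integral is at most $\varphi(|T|)$.

Let $M:=|T|$. Let $M_1\ge M_2\ge\dots$ be the sizes of the subtrees at the children of the root, padded with zeros. The root is $x$-minimal exactly if $M_1\le x<M$. By induction, the integral is at most $\psi(M)-\psi(M_1)+\sum_i\varphi(M_i)$. It therefore suffices to prove
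$$\tfrac12(M_1-2a)^++\sum_{i\ge2}\varphi(M_i)\le\tfrac12(M-2a)^+.$$

- If $M_1\ge2a$, this follows from $\varphi(M_i)\le M_i/2$ and $\sum_iM_i\le M$.
- If $M_1<2a$ and $M_2\le a$, the left side is $0$.
- If $a<M_2\le M_1<2a$, then $\varphi(M_2)=M_2-a\le\frac12(M_1+M_2)-a$. With $\varphi(M_i)\le M_i/2$ for $i\ge3$, the left side is at most $\frac12M-a$. ∎

## 6 A General Bound on the Price of Anarchy

**6.1 Theorem.** *For every adversary and $\alpha\ge3/n$, the price of anarchy is at most $1+\sqrt{3n/\alpha}$.*

*Proof.* Let $S$ be a NE, and fix a spanning tree $T$ of $G(S)$. Let $d_v$ be the number of edges of $T$ owned by $v$, so $\sum_vd_v=n-1$. Put $a:=\sqrt{n\alpha/3}\ge1$.

Fix a player $v$ and root $T$ at $v$. By Lemma 5.2, the average of $x+\alpha J_T(x)$ over $[a,2a]$ is at most
$$\frac{3a}2+\frac{\alpha n}{2a}=\sqrt{3n\alpha}.$$
Choose $x\in[a,2a]$ with $x+\alpha J_T(x)\le\sqrt{3n\alpha}$, and take $W$ from Proposition 5.1. Let $v$ sell all her edges outside $T$ and then buy the missing edges to $W$. Her cost is then at most $d_v\alpha+\alpha J_T(x)+x$. Since $S$ is a NE, $C_v(S)\le d_v\alpha+\sqrt{3n\alpha}$. Summing over $v$ gives
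$$C(S)\le(n-1)\alpha+n\sqrt{3n\alpha}.$$
If $\alpha\le2(n-1)$, we divide by $\mathrm{OPT}=n\alpha$ and are done.

Otherwise, let $v$ only sell her edges outside $T$. This shows $C_v(S)\le d_v\alpha+n-1$, so $C(S)\le(n-1)(\alpha+n)$. The price of anarchy is then at most $1+n/\alpha$. This is at most $1+\sqrt{3n/\alpha}$, because $n/\alpha\le3$. ∎

**6.2 Remark.** *For every adversary and $\alpha<3/n$, the price of anarchy is at most $\frac32n$.*

*Proof.* A player $v$ who is not adjacent to a leaf can buy all missing edges at $v$, after which every edge lies in a triangle. So $I_v\le(n-2)\alpha$ in a NE. This applies in particular to leaves. If $v$ is adjacent to a leaf $w$, then $I_v\le I_w$. Hence $C(S)\le\binom n2\alpha+n(n-2)\alpha$, while $\mathrm{OPT}=n\alpha$. ∎

## 7 Irritable Adversary

We first describe the idea. Attach $t$ stars of $s\approx n/t$ vertices each to a root. Against the smart adversary, a player pays about $s$ for attacks on other stars and about $n/t\approx s$ for attacks on her own. One new edge removes the second term, which forces $s=O(\alpha)$ in a NE.

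The irritable adversary reacts to that edge by attacking the other stars more often. To gain anything, the player must protect all of them, at a cost of about $t\alpha$. This allows $s$ to be of order $t\alpha$, that is, of order $\sqrt{n\alpha}$. To reach the constant $\sqrt3$, we replace the stars by nested subtrees of graded sizes.

### Construction

Assume (1). Put $\kappa:=1+1/\alpha$ and $\tau:=\sqrt{n/(48\alpha)}$. Then $12\tau=\sqrt{3n/\alpha}$, and (1) says $\tau\ge25\kappa$. Let
$$t:=\lceil\tau+6\kappa\rceil,\qquad\text{so that}\quad\tau+6\kappa\le t\le\tau+7\kappa.$$
Let $h$ be the largest integer with $t(8h+13)\le n-1$, and put
$$s:=8h+13,\qquad\beta:=\frac{h-1}{6t+1},\qquad\gamma:=8t\beta+4t\alpha.$$
The number $\beta$, which lies a little below $\alpha$, will be the step between consecutive subtree sizes. The number $\gamma\approx\sqrt{3n\alpha}$ will be roughly the least cost at which a player can protect herself.

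**7.1 Proposition.**

1. *$s<n/t\le s+8$ and $s\ge48\alpha(\tau-7\kappa)-8$.*
2. *$\beta\ge\alpha/2$ and $t\beta\ge15$.*
3. *$t(\alpha-\beta)\ge6(\alpha+1)$. In particular $\beta<\alpha$.*

*Proof.* 1. The first claim follows from the choice of $h$. The second follows from $n/t\ge48\alpha\tau^2/(\tau+7\kappa)\ge48\alpha(\tau-7\kappa)$.

2\. By part 1 and $\kappa\alpha\ge1$, we have $h-1=(s-21)/8\ge\alpha(6\tau-46\kappa)$. Also $6t+1\le6\tau+43\kappa\le2(6\tau-46\kappa)$, since $\tau\ge25\kappa$. So $\beta\ge\alpha/2$, and $t\beta\ge31\kappa\alpha/2\ge15$.

3\. We have $48t^2\beta\le8th\le n=48\alpha\tau^2$, so $t\beta\le\alpha\tau^2/t\le\alpha\tau$. Thus $t(\alpha-\beta)\ge(t-\tau)\alpha\ge6\kappa\alpha$. ∎

For $i\in[t]$, define $q_i:=\lceil(2t+i)\beta\rceil$ and $q_{2t+1-i}:=h-q_i$. Since $h=(6t+1)\beta+1$, we have
$$q_i\ge(2t+i)\beta\ge30\qquad\text{for all }i\in[2t].\tag{4}$$
We build a rooted tree $T$ on $V$ in three steps.

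- A *$q$-cluster* consists of a root, its two children, and its four grandchildren (two per child), where each grandchild is the center of a star on $q$ vertices. The subtrees at these seven vertices are called *distinguished*. One of them has $4q+3$ vertices, two have $2q+1$, and four have $q$.
- For $i\in[t]$, the $i$-th *branch* consists of a vertex $b_i$ whose children are the roots of two $q_i$-clusters and two $q_{2t+1-i}$-clusters. Each branch has $8h+13=s$ vertices and contains $16$ of the stars.
- The children of the root $r$ of $T$ are $b_1,\dots,b_t$ and $n-1-ts$ *extra leaves*.

The tree $T$ has depth $5$. Let $S$ be the profile with final graph $T$ in which each edge is owned by the parent.

In Section 8 we need a variant $S^+$. Choose three of the stars, and in each of them join two leaves by an edge owned by either endpoint. The final graph $G^+$ of $S^+$ has $n+2$ edges and three vertex-disjoint triangles. In both $T$ and $G^+$, exactly one edge leaves each distinguished subtree.

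### Bounding Cost Changes

**7.2 Proposition.** *For each $x\ge0$ there is a family $\mathcal F$ of pairwise disjoint distinguished subtrees, each with more than $x$ vertices, such that $x+\alpha|\mathcal F|\ge\gamma$.*

*Proof.* From each $q$-cluster take the four stars if $q>x$. Otherwise take the two middle subtrees if $2q>x$. Otherwise take the whole cluster if $4q>x$, and else nothing.

Put $\xi:=x/\beta$ and $N(z):=|\{i\in[2t]:2t+i>z\}|$. Then $N(z)\ge\min\{2t,\,4t-z\}$. There are two clusters for each index $i\in[2t]$, so (4) gives
$$|\mathcal F|\ge2\big(2N(\xi)+N(\xi/2)+N(\xi/4)\big).$$

- If $\xi\le4t$, then $2N(\xi)\ge4t-\xi$, and so $|\mathcal F|\ge2(4t-\xi)+8t\ge12t-\xi$.
- If $4t\le\xi\le8t$, then $|\mathcal F|\ge2(4t-\xi/2+2t)=12t-\xi$.
- If $\xi\ge8t$, then $|\mathcal F|\ge8t-\xi/2$.

In the first two cases, $x+\alpha|\mathcal F|\ge12t\alpha-\xi(\alpha-\beta)\ge\gamma$, since $\beta<\alpha$ and $\xi\le8t$. In the third case, $x+\alpha|\mathcal F|\ge8t\alpha+\xi(\beta-\alpha/2)\ge\gamma$, since $\beta\ge\alpha/2$ and $\xi\ge8t$. ∎

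**7.3 Lemma.** *Let a player $v$ deviate from $S$ or from $S^+$, and let the resulting graph $G'$ be connected with $n-1+j$ edges. Then*
$$j\alpha+\nu_{\max}(G')\ge\begin{cases}\gamma-16\alpha&\text{if }v\ne r,\\ \gamma-t\alpha&\text{if }v=r.\end{cases}$$

*Proof.* Take $\mathcal F$ from Proposition 7.2 for $x:=\nu_{\max}(G')$. Suppose $U\in\mathcal F$ lies in a branch that does not contain $v$. Then $v$ has a neighbor in $U$ in the graph $G'$. Otherwise exactly one edge $e$ would leave $U$ in $G'$, and $|U|\le s\le n/2$ would give $\nu(e)=|U|>x$.

Let $v\ne r$. A branch contains at most $16$ members of $\mathcal F$. So $v$ has bought at least $|\mathcal F|-16$ new edges into branches that do not contain her. The path in $T$ from $v$ to any vertex of such a branch is still present, because $v$ owns none of its edges. Hence $G'$ stays connected when all these new edges are removed. This gives $j\ge|\mathcal F|-16$.

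Let $v=r$. The branches still contain at least $t(s-1)$ edges. The root is adjacent to each extra leaf, since $G'$ is connected, and to at least $|\mathcal F|$ vertices in branches. So $n-1+j\ge t(s-1)+(n-1-ts)+|\mathcal F|$, that is, $j\ge|\mathcal F|-t$.

In both cases the claim follows from $x+\alpha|\mathcal F|\ge\gamma$. ∎

**7.4 Lemma.** *Let $G\in\{T,G^+\}$, and let the adversary use the mixed measure on $G$. Then*

1. *$I_v(G)\le\gamma-19\alpha$ for $v\ne r$, and $I_r(G)\le\gamma-(t+3)\alpha$;*
2. *$\sum_vI_v(G)\ge n\alpha\,\big(\sqrt{3n/\alpha}-96\kappa\big)$.*

*Proof.* The critical edges are the $t$ edges $\{r,b_i\}$, each with $\nu=s$.

1\. Under the smart measure, a player in a branch pays $\frac1t\big((t-1)s+n-s\big)\le s+n/t\le2s+8$. Every other player pays $s$. Under the simple-minded measure, every player pays at most $10$, by (2). So for all $v$,
$$I_v(G)\le\frac{2s+8+70}8=2h+13=12t\beta+2\beta+15.$$
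By Proposition 7.1(3),
$$\gamma-19\alpha-I_v(G)\ge4t(\alpha-\beta)-21\alpha-15>0.$$
For the root we use $t\beta\ge15$ and obtain
$$I_r(G)\le\frac{s+70}8\le h+11=(6t+1)\beta+12\le8t\beta\le\gamma-(t+3)\alpha.$$

2\. The smart part alone contributes $\frac18\cdot2s(n-s)\ge\frac14sn(1-1/t)$. We divide by $n\alpha$ and apply Proposition 7.1(1):
$$\frac s{4\alpha}-\frac s{4\alpha t}\ge12(\tau-7\kappa)-\frac2\alpha-\frac n{4\alpha t^2}\ge12\tau-84\kappa-\frac2\alpha-12\ge12\tau-96\kappa.\qquad∎$$

### Bounding the Price of Anarchy

**7.5 Theorem.** *If (1) holds, then $S$ is a NE for the irritable adversary, and his price of anarchy is at least*
$$\sqrt{3n/\alpha}-96\,(1+1/\alpha).$$
*In particular, it is asymptotic to $\sqrt{3n/\alpha}$ if $n/\alpha\to\infty$ and $n\alpha\to\infty$.*

*Proof.* Let $v$ deviate from $S$. We may assume that the new graph $G'$ is connected, say with $n-1+j$ edges.

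If $j\ge1$, then the adversary is smart on $G'$. By (3), the cost of $v$ changes by at least $j\alpha+\nu_{\max}(G')-I_v(T)$. This is positive by Lemmas 7.3 and 7.4(1).

If $j=0$, then $G'$ is a tree and the mixed measure is used. For each of her children $c$, player $v$ has replaced $\{v,c\}$ by exactly one edge $\{v,w_c\}$ with $w_c\in T_c$. Her building cost is unchanged. Each branch is still connected and is joined to the rest by one edge. These $t$ edges are the critical edges of $G'$, and they have the same relevances for $v$ as before. So the smart part of her cost is unchanged.

By (2), the simple-minded part is proportional to the sum of her distances. Distances to vertices outside $T_v$ are unchanged. The subtree $T_c$ contributes
$$|T_c|+\sum_{z\in T_c}\mathrm{dist}_T(w_c,z).$$
Each child of $c$ has a sibling with a subtree of the same size. Hence $|T_w|\le|T_c|/2$ for all $w\in T_c\setminus\{c\}$. Moving $w_c$ from the parent of $w$ to $w$ changes the displayed sum by $|T_c|-2|T_w|\ge0$. So $w_c=c$ is a best choice, and $v$ gains nothing.

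Thus $S$ is a NE. The lower bound follows from Lemma 7.4(2) and $\mathrm{OPT}\le n\alpha$. If $n/\alpha\to\infty$ and $n\alpha\to\infty$, then $1+1/\alpha=o(\sqrt{n/\alpha})$. So (1) eventually holds, and Theorem 6.1 gives the matching upper bound. ∎

**7.6 Corollary.** *For all $n\ge9$ and $\alpha>0$, the supremum of the price of anarchy over all adversaries is $\Theta(\min\{n,\,1+\sqrt{n/\alpha}\})$.*

*Proof.* The upper bound follows from Theorem 6.1 and Remark 6.2. If (1) holds, then Theorem 7.5 gives the lower bound. If (1) fails and $\alpha>\frac12$, then $n/\alpha=O(1)$. In this case it suffices that some adversary has a NE, which holds by Proposition 3.1(3).

In the remaining case, $\alpha\le\frac12$ and $n\alpha=O(1)$. Take a star whose center owns all its edges, and add one edge between two leaves. Put $p:=\frac13\min\{\frac12,(n-5)\alpha\}$, so $p=\Omega(n\alpha)$. On this graph, let the adversary destroy a uniformly random bridge with probability $p$, and an edge of the triangle otherwise. On all other graphs let him be smart. Every player has disconnection cost at most $3p$.

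A deviation to a connected graph with a bridge saves at most $\alpha\le\frac12$ in building cost and incurs disconnection cost at least $1$. A deviation to a connected bridgeless graph cannot be made by the center. Any other player needs edges to at least $n-4$ leaves for it, which raises her building cost by at least $(n-5)\alpha$. So we have a NE. Its social cost is at least $2p(n-1)=\Omega(n^2\alpha)$. ∎

## 8 Nash Equilibria and Price of Stability without Anonymity

By Proposition 3.1(3), the irritable adversary also has almost optimal equilibria. An adversary who uses the names of the players can remove them.

In a tree that is not a path, the *leg* of a leaf is the path from it to the nearest vertex of degree at least $3$. In each tree on $V$ we select one leaf as the *victim*:

- In a path, it is the end with the larger number.
- In any other tree, it is the leaf with the smallest number among those with a shortest leg.

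On a tree, the *picky adversary* destroys the edge at the victim. The victim then has disconnection cost $n-1$, and everyone else has $1$. On a graph with a cycle he destroys a non-bridge, so all disconnection costs are $0$.

**8.1 Proposition.** *Let $n\ge4$, let $v\in V$, and let $T'$ be a tree on $V\setminus\{v\}$. Then $v$ can be attached to $T'$ as a leaf so that she is not the victim.*

*Proof.* If $T'$ is not a path, attach $v$ to a leaf with a longest leg. Her leg is then strictly longer than those of the other leaves.

Let $T'$ be a path with ends $a$ and $b$. It has at least three vertices. If $v<a$, attach $v$ to $b$. Then $a$ is the victim. If $v>a$, attach $v$ to the neighbor of $a$. Then $a$ and $v$ both have legs of length $1$, so $v$ is not the victim. ∎

**8.2 Theorem.** *Let $n\ge4$. If $1<\alpha<n-1$, then the picky adversary has no NE. Hence a NE exists for every adversary if and only if $\alpha\le1$ or $\alpha\ge n-1$.*

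*Proof.* Consider a profile whose final graph $G$ is connected and has $m$ edges. We find an improving deviation.

If $m=n-1$, the victim buys one more edge. She pays $\alpha$ and saves $n-1$.

If $m\ge n+1$, the owner of a non-bridge sells it. A cycle remains, so she saves $\alpha$.

If $m=n$, then $G$ has exactly one cycle. It suffices to find a player who can turn $G$ into a tree in which she is not the victim, since she then saves $\alpha$ and pays $1$.

- If the owner of some cycle edge has degree at least $3$, she sells it. She does not become a leaf.
- If some player of degree $2$ on the cycle owns both of her edges, she replaces them by the single edge from Proposition 8.1.
- Otherwise, each owner of a cycle edge has degree $2$ and owns exactly one cycle edge. Then all vertices of the cycle are such owners, so $G$ is a cycle on all of $V$. Player $1$ sells her edge, and the other end of the resulting path is the victim.

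The last statement of the theorem now follows from Proposition 3.1(2). ∎

**8.3 Theorem.** *Let $n$ and $\alpha>1$ satisfy (1). There is an adversary, depending on $n$ and $\alpha$, for which $S^+$ is a NE and every NE has final graph $G^+$. His price of stability is at least $\sqrt{3n/\alpha}-96\,(1+1/\alpha)$.*

*Proof.* Note that (1) implies $n\ge 4$ and $\alpha<n-1$. In this proof "near" and "far" refer to $G^+$, and we write $D(G):=E(G)\triangle E(G^+)$. The adversary uses the mixed measure on $G^+$. He is smart on all other near graphs and picky on all far graphs.

Let $v$ deviate from $S^+$ to a connected graph $G'\ne G^+$ with $n-1+j$ edges. Then $G'$ is near. By (3), her cost changes by at least $(j-3)\alpha+\nu_{\max}(G')-I_v(G^+)$. This is non-negative by Lemmas 7.3 and 7.4(1). So $S^+$ is a NE.

Now consider a profile with a connected final graph $G\ne G^+$. Every near graph contains at least two of the three triangles of $G^+$. So all connected graphs with at most $n$ edges are far. If $G$ has $n-1$ or $n$ edges, the deviation from the proof of Theorem 8.2 stays among such graphs, and it is still improving.

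Let $G$ have at least $n+1$ edges. It suffices to find a non-bridge $e$ such that $G-e$ is far. Its owner can then sell it, which saves $\alpha$ and leaves her with disconnection cost $0$.

- Let $G$ be near, and pick $f\in D(G)$. One of the three triangles has no vertex in common with $f$. It avoids the vertex that is incident with all of $D(G)$, so it is contained in $G$. Let $e$ be one of its edges. Then $D(G-e)$ contains the disjoint edges $e$ and $f$.
- Let $G$ be far, and let some non-bridge $e$ of $G$ belong to $G^+$. Then $D(G-e)\supseteq D(G)$.
- Let $G$ be far, and let no non-bridge of $G$ belong to $G^+$. Take any non-bridge $e$. Then $G-e$ still has a cycle, and all edges of that cycle lie in $D(G-e)$.

In each case $G-e$ is far. So every NE has final graph $G^+$, and Lemma 7.4(2) gives the bound. ∎

The condition $\alpha>1$ is necessary: for $\alpha\le1$ the price of stability is $1$ for every adversary, by Proposition 3.1.

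## 9 Destruction of Several Links

For $2\le k\le n-1$, a *$k$-adversary* assigns to each connected graph a probability measure on the $k$-element subsets of its edges. Now $I_v$ is the expected number of vertices that $v$ cannot reach once the chosen set is destroyed. As before, $I_v=\infty$ on disconnected final graphs, so $\mathrm{OPT}\ge(n-1)\alpha$.

**9.1 Lemma.** *For every $k$-adversary, each NE has social cost at most $(n-1)\alpha+n\,(2\sqrt{kn\alpha}+k)$.*

*Proof.* Fix a spanning tree $T$ of the final graph, and let $d_v$ be the number of its edges owned by $v$. Fix $v$ and put $x:=\lceil\sqrt{n\alpha/k}\,\rceil$. List the vertices as $v=u_0,u_1,\dots,u_{n-1}$, in the order in which a depth-first walk of $T$ first visits them. Call $u_x,u_{2x},\dots$ *marked*. Let $v$ sell her edges outside $T$ and buy all missing edges to marked vertices.

Destroy any $k$ edges, and let $U$ be the set of vertices cut off from $v$. All edges leaving $U$ are destroyed. We claim that $|U|\le kx$. Split $U$ into maximal *runs* of consecutive vertices of the list. A run with $b$ marked vertices has at most $(b+1)x$ vertices. It has at most $bx$ vertices if it starts with a marked one.

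Consider a run starting at $u_i$. Between the first visits of $u_{i-1}$ and of $u_i$, the walk enters $U$ along some edge of $T$. Assign one such edge to the run. The walk uses each edge at most once in each direction, so different runs receive different edges. If the assigned edge joins $v$ to a marked vertex, then traversing it is the first visit of that vertex. In this case the vertex is $u_i$, and the run starts with a marked vertex.

Charge to each run the edges from $v$ to its marked vertices. If the run does not start with a marked vertex, charge its assigned edge as well. The charged edges are distinct and destroyed, and each run has at most $x$ vertices per charged edge. This proves the claim.

So in the NE, player $v$ has cost at most $d_v\alpha+\alpha n/x+kx\le d_v\alpha+2\sqrt{kn\alpha}+k$. Summing over $v$ proves the lemma. ∎

For the lower bound the cycle suffices. Let $H$ be a cycle on $V$, and let each player own the edge to her successor. Call $U\subseteq V$ *detachable* in a graph if $|U|\le n/2$ and at most $k$ edges leave $U$. Put
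$$g:=\min\Big\{2\sqrt{(k-1)n\alpha}-(k+1)\alpha-1,\ \lfloor n/2\rfloor-\alpha\Big\}.$$

**9.2 Lemma.** *Let a player $v$ deviate from this profile to a connected graph in which she has degree $d$. Then that graph has a detachable set $U$ with $(d-2)\alpha+|U|\ge g$.*

*Proof.* The new graph consists of the path $H-v$ and $d\ge1$ edges at $v$. Going along the path, remove every $(k-1)$-th neighbor of $v$. This removes $p:=\lfloor d/(k-1)\rfloor$ vertices. It leaves $p+1$ possibly empty subpaths, each containing at most $k-2$ neighbors of $v$. The longest of them has at least $\frac n{p+1}-1$ vertices, and at most $k$ edges leave any of its subpaths.

If it has at least $\lfloor n/2\rfloor$ vertices, let $U$ be a subpath with exactly that many. Then $(d-2)\alpha+|U|\ge\lfloor n/2\rfloor-\alpha$. Otherwise let $U$ be all of it. Then
$$(d-2)\alpha+|U|\ge(k-1)(p+1)\alpha-(k+1)\alpha+\frac n{p+1}-1\ge g,$$
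by the inequality of arithmetic and geometric means. ∎

**9.3 Theorem.** *Let $n$, $\alpha$ and $k\ge2$ vary so that $k/\min\{n\alpha,\,n/\alpha\}\to0$. Then the supremum of the price of anarchy over all $k$-adversaries is at least $(2-o(1))\sqrt{(k-1)n/\alpha}$ and at most $(2+o(1))\sqrt{kn/\alpha}$.*

*Proof.* The assumption implies that $k$ and $k\alpha$ are $o(\sqrt{kn\alpha})$, and that $\sqrt{kn\alpha}=o(n)$. So the upper bound follows from Lemma 9.1. Moreover, $L:=\lfloor g/2\rfloor$ satisfies $L=(1-o(1))\sqrt{(k-1)n\alpha}$ and $L=o(n)$, and eventually $L\ge k$.

Define a $k$-adversary as follows.

- On $H$, he picks an arc of $L$ consecutive vertices uniformly at random. He destroys the two edges leaving it and $k-2$ edges inside it.
- On every other graph near $H$, he picks a largest detachable set. He destroys $k$ edges, including all those that leave this set.
- On graphs far from $H$, he destroys $k$ edges and keeps the graph connected if possible.

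On $H$, a player lies in the arc with probability $L/n$, and otherwise she loses exactly $L$ vertices. So $I_v(H)\le2L\le g$.

Let $v$ deviate to another connected graph, in which she has degree $d$. Her building cost changes by $(d-2)\alpha$. If the adversary detaches $U$, she loses at least $\min\{|U|,n-|U|\}=|U|$ vertices. By Lemma 9.2 she does not gain. So the cycle is a NE, and its social cost is at least $2L(n-L)$.

Take any connected graph with $n-1+k$ edges that has two disjoint edges outside $H$. It is far from $H$, so its disconnection cost is $0$. Hence $\mathrm{OPT}\le(n-1+k)\alpha$, and the price of anarchy is at least
$$\frac{2L(n-L)}{(n-1+k)\alpha}=(2-o(1))\sqrt{(k-1)n/\alpha}.\qquad∎$$

## References

[BE49] N. G. de Bruijn and P. Erdős. Sequences of points on a circle. *Indagationes Mathematicae* 11:46–49, 1949.

[CLMM16] A. Chauhan, P. Lenzner, A. Melnichenko, and M. Münn. On selfish creation of robust networks. In *Proc. SAGT*, 2016. arXiv:1607.02071.

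[DLW25] N. Doubez, P. Lenzner, and M. Wunderlich. Optimal welfare in noncooperative network formation under attack. 2025. arXiv:2511.10845.

[Fri71] J. W. Friedman. A non-cooperative equilibrium for supergames. *Review of Economic Studies* 38(1):1–12, 1971.

[GJK+16] S. Goyal, S. Jabbari, M. Kearns, S. Khanna, and J. Morgenstern. Strategic network formation with attack and immunization. In *Proc. WINE*, 2016. arXiv:1511.05196.

[HKS07] H. Haller, J. Kamphorst, and S. Sarangi. (Non-)existence and scope of Nash networks. *Economic Theory* 31, 2007.

[Kle00] J. Kleinberg. Detecting a network failure. In *Proc. FOCS*, 2000.

[Kli11] L. Kliemann. The price of anarchy for network formation in an adversary model. *Games* 2(3):302–332, 2011.

[Kli12] L. Kliemann. The price of anarchy for network formation in an adversary model. Extended version, 2012. arXiv:1202.5025.

[Kli13] L. Kliemann. The price of anarchy in bilateral network formation in an adversary model. 2013. arXiv:1308.1832.

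[KSS17] L. Kliemann, E. Shirazi Sheykhdarabadi, and A. Srivastav. Swap equilibria under link and vertex destruction. *Games* 8(1):14, 2017. arXiv:1611.05656.

[MS12] M. Mihalák and J. C. Schlegel. Asymmetric swap-equilibrium: a unifying equilibrium concept for network creation games. In *Proc. MFCS*, 2012.
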